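\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{The least mean absolute deviation of a weighted sum of strongly Rayleigh Bernoulli variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For every value of the variance, we find the best lower bound on the mean absolute deviation of a sum of strongly Rayleigh Bernoulli variables with weights in $[0,1]$. The extremal laws are differences of two independent binomials and, in the limit, of two independent Poisson variables. The case of independent summands with unit weights settles a problem of Pelekis and Ramon. We also show that such a sum, if its variance is $v>0$, exceeds its mean with probability at least $\frac12-\frac23e^{-v}I_0(v)$, where $I_0$ is the modified Bessel function. The constant $\frac23$ is optimal.
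\end{abstract}

\noindent\emph{Keywords}: lower bounds; mean absolute deviation; Poisson binomial distribution; negative dependence; Khintchine inequality; stable polynomials

\section{Prologue, related work and main results}

We write $\mathrm{Bin}(n,p)$ for the binomial law, $X\sim Y$ for equality in distribution, $\HH$ for the open upper half-plane and $I_k$ for the modified Bessel functions of the first kind. Let $X$ be binomial with $n\geq2$, $p\in[\frac1n,1-\frac1n]$ and variance $v=np(1-p)$. Berend and Kontorovich \cite{BK} proved that
\begin{equation}\label{bk}
\E|X-np|\geq\sqrt{v/2},
\end{equation}
and from this Pelekis and Ramon \cite{PR} deduced
\begin{equation}\label{pr}
\PP[X\geq np]\geq\frac{1}{2\sqrt2}\cdot\frac{\sqrt v}{1+\sqrt{v+1}} .
\end{equation}
For $v>8$ this beats the bound $\frac14$ of Greenberg and Mohri \cite{GM}. The article \cite{PR} ends with the problem of finding a sharp analogue of (\ref{bk}) for independent Bernoulli variables with unequal means.

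The right-hand sides of (\ref{bk}) and (\ref{pr}) involve the summands only through the variance of their sum. This suggests a different question. \emph{Suppose that the summands may carry weights and be negatively dependent. Can this freedom be used to lower the mean absolute deviation while the variance stays fixed?} Comparing with independent copies of the summands does not help, since dependence may cancel almost all of the variance.

We use the notion of negative dependence due to Borcea, Br\"and\'en and Liggett \cite{BBL}. A vector $(B_1,\ldots,B_n)$ of $0/1$ random variables is \emph{strongly Rayleigh} if the polynomial $\E\prod_i z_i^{B_i}$ is \emph{stable}, that is, has no zero in $\HH^n$. Examples include independent trials, independent trials conditioned on their sum (and so sampling without replacement), the edges of a uniform spanning tree, and determinantal measures with a Hermitian kernel. We call
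\[ S=a_1B_1+\cdots+a_nB_n \]
a \emph{strongly Rayleigh sum} if $(B_1,\ldots,B_n)$ is strongly Rayleigh and $a_1,\ldots,a_n\in[0,1]$. For these sums the answer to the question is no, and the extremal law can be identified.

\begin{theorem}\label{main}
Let $S$ be a strongly Rayleigh sum with mean $\mu$ and variance $v>0$, and let $d$ be an even integer such that $B_1+\cdots+B_n\leq d$ almost surely. Then $v\leq d/4$. Define $p\in(0,\frac12]$ by $dp(1-p)=v$, and let $Y_d$ be the difference of two independent $\mathrm{Bin}(d/2,p)$ variables. Then
\begin{align}
\E|S-c|^q&\geq\E|Y_d|^q &&\text{for } 0<q<2 \text{ and } c\in\mathbb{R},\label{low}\\
\E|S-\mu|^q&\leq\E|Y_d|^q &&\text{for } 2<q<4.\label{high}
\end{align}
Equality holds in (\ref{low}) if and only if $S-c\sim Y_d$, and in (\ref{high}) if and only if $S-\mu\sim Y_d$.
\end{theorem}

Equality occurs for every even $d$ and every $v\in(0,d/4]$: take unit weights and $d$ independent trials, half of mean $p$ and half of mean $1-p$. Letting $d$ grow gives the optimal bound in terms of the variance alone.

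\begin{corollary}\label{skellam}
Every strongly Rayleigh sum with mean $\mu$ and variance $v>0$ satisfies
\[ \E|S-\mu|\geq m(v):=v\,e^{-v}\big(I_0(v)+I_1(v)\big). \]
For each $v$ the bound is best possible, even for independent summands with unit weights. The ratio $m(v)/\sqrt v$ is non-decreasing and tends to $\sqrt{2/\pi}$.
\end{corollary}

This solves the problem in \cite{PR}. At $v=\frac14$, $1$ and $\frac32$ the ratio equals $0.444\ldots$, $0.673\ldots$ and $0.718\ldots$, respectively. So the analogue of (\ref{bk}) can fail for heterogeneous sums of variance $1$, but holds for all strongly Rayleigh sums of variance at least $\frac32$. For the hypergeometric law, Ai and Pelekis \cite{AP} recently obtained a ratio of about $0.325$, under restrictions on the parameters.

Our second theorem is the counterpart of (\ref{pr}).

\begin{theorem}\label{exceed}
Every strongly Rayleigh sum with mean $\mu$ and variance $v>0$ satisfies
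\[ \PP[S>\mu]\geq\frac12-\frac23\,e^{-v}I_0(v). \]
The constant $\frac23$ cannot be decreased, even for binomial random variables.
\end{theorem}

This bound is larger than $\frac14$ as soon as $v\geq\frac32$. Since $\max_v\sqrt v\,e^{-v}I_0(v)=0.4688\ldots$ (see \cite{BCV}), it is always at least $\frac12-0.313/\sqrt v$. For independent summands with unit weights, the best earlier bound of this form that we know is $\frac12-0.3440/\sqrt v$, due to Mattner \cite{Mattner} (see also \cite{AKKP}). For general strongly Rayleigh sums, a bound $\frac12-C/\sqrt v$ with a very large constant $C$ follows from the work of Michelen and Sahasrabudhe \cite[Theorem 1.4]{MS}. When the variance is small, bounds tailored to particular laws, such as those in \cite{Pinelis, AKKP}, can be better than ours.

Differences of Poisson variables are familiar extremizers for \emph{independent} summands. They appear in Kanter's concentration inequality \cite{Kanter} and in Klass's asymptotic bounds on the first absolute moment of i.i.d.\ sums \cite{Klass}. They also appear in the bound of Baillon, Cominetti and Vaisman \cite{BCV} on point probabilities of Bernoulli sums (see \cite{MMR} for weighted sums). Our use of a Fourier integral together with convexity in the weights follows Haagerup's proof of the sharp Khintchine inequality \cite{Haagerup}. That method starts by factorizing the characteristic function, which dependence rules out. We replace the factorization by a determinantal representation.

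Theorem \ref{main} and its corollary are proved in Section \ref{two}, and Theorem \ref{exceed} in Section \ref{three}. Section \ref{four} treats vector weights and shows that negative association would not be a sufficient hypothesis.

\section{Proof of Theorem \ref{main}}\label{two}

Fix $S$ and $d$ as in the theorem; note that $d\geq2$. Set $B_0=d-(B_1+\cdots+B_n)$, $a_0=0$ and
\[ G(z_0,\ldots,z_n)=\E\prod_{j=0}^n z_j^{B_j}. \]
This polynomial is homogeneous of degree $d$, and $G(\mathbf 1)=1$, where $\mathbf 1=(1,\ldots,1)$. The first three lemmata are known facts about such polynomials.

\begin{lemma}\label{stable}
$G(z)\neq0$ whenever the numbers $z_0,\ldots,z_n$ are non-zero and have arguments in a common interval of length less than $\pi$. In particular, $G$ is stable.
\end{lemma}
\begin{proof}
The homogenization of a stable polynomial with non-negative coefficients is stable \cite[Theorem 4.5]{BBL}, and $G$ is such a homogenization multiplied by a power of $z_0$. By homogeneity, we may rotate the given point into $\HH^{n+1}$.
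\end{proof}

\begin{lemma}\label{cov}
The numbers $c_{jk}=-\Cov(B_j,B_k)$, $0\leq j<k\leq n$, are non-negative, and
\[ \Var\Big(\sum_{j=0}^n u_jB_j\Big)=\sum_{j<k}c_{jk}(u_j-u_k)^2\quad\text{for all } u\in\mathbb{R}^{n+1}. \]
\end{lemma}
\begin{proof}
When the other variables are fixed in $\HH$, the polynomial $z_j\mapsto G(z)$ has no root in $\HH$. Hence $\im(\partial_jG/G)\leq0$ on $\HH^{n+1}$. By continuity the same holds at $\mathbf 1+i\varepsilon e_k$ for small $\varepsilon>0$, where $e_k$ is the $k$-th coordinate vector. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\Cov(B_j,B_k)=\partial_k\partial_j\log G(\mathbf 1)\leq0$. The formula holds because $\sum_jB_j$ is constant, so that each row of the covariance matrix sums to zero.
\end{proof}

\begin{lemma}\label{lax}
Let $P(x,y,w)$ be a real homogeneous polynomial of degree $d$ with $P(1,0,0)=1$. Suppose that $x\mapsto P(x,y,w)$ has only real roots for all real $y,w$. Then there are real symmetric $d\times d$ matrices $M,N$ such that $P(x,y,w)=\det(xI+yM+wN)$.
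\end{lemma}
\begin{proof}
This is the theorem of Helton and Vinnikov \cite{HV}, in the form given by Lewis, Parrilo and Ramana \cite{LPR}.
\end{proof}

Lemma \ref{lax} has been used before to transfer matrix inequalities to polynomials (see Gurvits \cite{Gurvits}). It is restricted to three variables, but three suffice to evaluate a characteristic function at one point.

\begin{lemma}\label{modulus}
Let $\theta_0,\ldots,\theta_n$ be real, and set $V=\sum_{j<k}c_{jk}\,|e^{i\theta_j}-e^{i\theta_k}|^2$. Then $V\leq d$ and
\[ \Big|\E\exp\Big(i\sum_j\theta_jB_j\Big)\Big|\leq\Big(1-\frac Vd\Big)^{d/2}\leq e^{-V/2}. \]
\end{lemma}
\begin{proof}
Let $\xi_j=\cos\theta_j$, $\eta_j=\sin\theta_j$ and $P(x,y,w)=G(x\mathbf 1+y\xi+w\eta)$. For real $y,w$, the real polynomial $P(\cdot,y,w)$ has no root in $\HH$, so all its roots are real. Let $M,N$ be given by Lemma \ref{lax}. The expectation in the statement equals $P(0,1,i)=\det(M+iN)$. The squared moduli of the entries of $M+iN$ add up to $\tr M^2+\tr N^2$. Hadamard's inequality and the inequality of arithmetic and geometric means therefore give
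\[ |\det(M+iN)|^2\leq\Big(\frac{\tr M^2+\tr N^2}{d}\Big)^d . \]
Now differentiate the identity
\[ \log\det(I+yM)=\log\E\prod_j(1+y\xi_j)^{B_j} \]
twice at $y=0$. The result is
\[ \tr M^2=\sum_j\xi_j^2\,\E B_j-\Var\Big(\sum_j\xi_jB_j\Big), \]
and the same holds with $N,\eta$ in place of $M,\xi$. Adding the two identities and using Lemma \ref{cov}, we get $0\leq\tr M^2+\tr N^2=d-V$.
\end{proof}

To deal with the weights we compare different lattice spacings. For $h\in(0,1]$, let
\[ y_h(t)=\frac2h\,\Big|\sin\frac{ht}{2}\Big|. \]

\begin{lemma}\label{spacing}
Let $\Psi:[0,\infty)\to[0,1]$ be continuous and non-increasing. Then
\[ \int_0^T\Psi(y_h(t))\,dt\leq\int_0^T\Psi(y_1(t))\,dt\quad\text{for all } h\in(0,1] \text{ and } T>0. \]
\end{lemma}
\begin{proof}
By the layer-cake formula, it suffices to show that for each $b\geq0$ the measure of $\{t\in[0,T]:y_h(t)\leq b\}$ is largest when $h=1$. This is clear if $b\geq2$, because $y_1\leq2$.

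If $b<2$, the set is the part of $[0,T]$ covered by the disjoint intervals with centres $2\pi k/h$, $k=0,1,\ldots$, and radius $r_h=\frac2h\arcsin\frac{bh}2$. By the convexity of $\arcsin$ on $[0,1]$, we have $r_h\leq r_1<\pi$. Enlarge each radius to $r_1$, and then move the $k$-th centre leftwards to $2\pi k$. The interval with $k=0$ does not move, and the others stay in $(0,\infty)$. Hence the length of the intersection of each interval with $[0,T]$ does not decrease. The resulting intervals are those for $h=1$.
\end{proof}

These ingredients combine as follows.

\begin{proof}[Proof of Theorem \ref{main}]
If all weights lie in $\{0,1\}$, then Lemma \ref{modulus} with $\theta_j=\pi a_j$ gives $4\Var(S)=V\leq d$. The variance is a convex function of the weights, so $v\leq d/4$ in general.

Let $\Psi(y)=\max\{0,1-vy^2/d\}^{d/2}$. The characteristic function of $Y_d$ is
\[ \varphi_d(t)=\big(1-2p(1-p)(1-\cos t)\big)^{d/2}=\Psi(y_1(t)). \]
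Fix $c\in\mathbb{R}$ and let $\varphi(t)=\E e^{it(S-c)}$. For the pairs $j<k$ with $a_j\neq a_k$, put
\[ h_{jk}=|a_j-a_k|\in(0,1]\quad\text{and}\quad\lambda_{jk}=c_{jk}h_{jk}^2/v. \]
By Lemma \ref{cov}, the $\lambda_{jk}$ are non-negative and add up to $1$. For $\theta_j=ta_j$ we have $V=v\sum\lambda_{jk}\,y_{h_{jk}}(t)^2$. Since $d\geq2$, the function $x\mapsto\max\{0,1-x/d\}^{d/2}$ is convex. Lemma \ref{modulus} and Jensen's inequality now yield
\[ |\varphi(t)|\leq\sum\lambda_{jk}\,\Psi\big(y_{h_{jk}}(t)\big), \]
and so, by Lemma \ref{spacing},
\begin{equation}\label{key}
\int_0^T|\varphi(t)|\,dt\leq\int_0^T\varphi_d(t)\,dt\quad\text{for all } T>0.
\end{equation}
Set $D=\varphi_d-\re\varphi$ and $J(T)=\int_0^TD(t)\,dt$. By (\ref{key}), $J\geq0$.

For $0<q<2$ there is a constant $C_q>0$ such that
\begin{equation}\label{power}
|x|^q=C_q\int_0^\infty\frac{1-\cos tx}{t^{1+q}}\,dt\quad\text{for all real } x.
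\end{equation}
The function $D$ is bounded and is $O(t^2)$ at zero, so Fubini's theorem gives
\begin{equation}\label{fubini}
\E|S-c|^q-\E|Y_d|^q=C_q\int_0^\infty\frac{D(t)}{t^{1+q}}\,dt=(1+q)\,C_q\int_0^\infty\frac{J(T)}{T^{2+q}}\,dT .
\end{equation}
This proves (\ref{low}).

For $2<q<4$, formula (\ref{power}) holds with the numerator $\cos tx-1+t^2x^2/2$ and some $C_q>0$. Take $c=\mu$. Then $S-\mu$ and $Y_d$ have the same second moment, so $D(t)=O(t^4)$, and (\ref{fubini}) holds with $-C_q$ in place of $C_q$. This proves (\ref{high}).

In either case, equality forces the continuous function $J$ to vanish, so that $\re\varphi=\varphi_d$. Then (\ref{key}) gives $|\varphi|=\re\varphi$, whence $\varphi=\varphi_d$. The converse is obvious.
\end{proof}

\begin{proof}[Proof of Corollary \ref{skellam}]
Let $Y_\infty$ be the difference of two independent Poisson variables of mean $v/2$. Its characteristic function is
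\[ \varphi_\infty(t)=e^{-v(1-\cos t)}, \]
and $\PP[Y_\infty=k]=e^{-v}I_{|k|}(v)$. Summing the recurrence $2kI_k(v)=v\,(I_{k-1}(v)-I_{k+1}(v))$ over $k\geq1$ gives $\E|Y_\infty|=m(v)$.

Apply Theorem \ref{main} with any even $d\geq n$. Since $\varphi_d\leq\varphi_\infty$, formula (\ref{power}) gives $\E|Y_d|\geq m(v)$, which proves the bound. As $d\to\infty$, the variables $Y_d$ converge in law to $Y_\infty$ and have constant second moment. Hence $\E|Y_d|\to m(v)$, and the bound is best possible.

Next fix $h\in(0,1]$, and apply the bound to the extremal sums of variance $v/h^2$, multiplied by $h$. In the limit $d\to\infty$ we get $h\,m(v/h^2)\geq m(v)$, which is the asserted monotonicity. The value of the limit follows from $\sqrt{2\pi v}\,e^{-v}I_k(v)\to1$ as $v\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{exceed}}\label{three}

We keep the notation above, with any even $d\geq n$ and with $\varphi(t)=\E e^{it(S-\mu)}$. The sine is concave on $[0,\pi]$, so $y_h\geq y_1$ on $[0,2\pi]$. Thus Lemma \ref{modulus} gives
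\begin{equation}\label{pointwise}
|\varphi(t)|\leq\varphi_\infty(t)\quad\text{for } 0\leq t\leq2\pi .
\end{equation}
This time we also need the argument of $\varphi$. The zero-free region used in the next proof was observed by Ghosh, Liggett and Pemantle \cite{GLP}.

\begin{lemma}\label{phase}
For $0\leq t\leq\frac\pi2$ we can write $\varphi(t)=|\varphi(t)|e^{iA(t)}$ with $|A(t)|\leq v(t-\sin t)$.
\end{lemma}
\begin{proof}
Put $z_j=e^{a_jw}$. By Lemma \ref{stable}, $\E e^{wS}=G(z)$ has no zero in the strip $|\im w|<\pi$. Let $K(w)$ be its analytic logarithm there, with $K(0)=0$.

We claim that $\im K'(w)\geq0$ when $0<\im w<\pi$. For $s\in(0,1)$, let $Q_s(\zeta)$ be the polynomial obtained from $G(z)$ by replacing $z_j$ with $\zeta z_j$ for every $j$ such that $a_j>s$. Then
\[ K'(w)=\sum_ja_j\,\frac{z_j\,\partial_jG(z)}{G(z)}=\int_0^1\frac{Q_s'(1)}{Q_s(1)}\,ds. \]
Suppose that $\arg\zeta=-\gamma$ with $0<\gamma<\pi$. The coordinates then have arguments $a_j\im w-\gamma$ if $a_j>s$, and $a_j\im w$ otherwise. Any two of these differ by less than $\pi$, so $Q_s(\zeta)\neq0$ by Lemma \ref{stable}. Hence every root $r$ of $Q_s$ has $\im r\geq0$, and $Q_s'(1)/Q_s(1)=\sum_r(1-r)^{-1}$ has non-negative imaginary part. The claim follows.

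Consequently, $f(\zeta)=K'(\log\zeta)-\mu$ is analytic off $(-\infty,0]$, is real on $(0,\infty)$, and satisfies $\im f\geq0$ on $\HH$ and $f(1)=0$. The Nevanlinna representation \cite[Chapter II]{Donoghue} provides a number $\beta\geq0$ and a positive measure $\rho$ on $(-\infty,0]$ such that
\[ f(\zeta)=\beta(\zeta-1)+\int\frac{\zeta-1}{(\zeta-x)(1-x)}\,d\rho(x)=\int_{[0,1]}\frac{\zeta-1}{1+s(\zeta-1)}\,d\nu(s). \]
Here $\nu$ is the image of $(1-x)^{-2}d\rho(x)$ under $s=1/(1-x)$, together with an atom of mass $\beta$ at $0$. Its total mass is $f'(1)=K''(0)=v$.

Let $A(t)=\im K(it)-\mu t$. Writing $\tau=\tan\frac t2$ and $u=2s-1$, we find
\[ A'(t)=\re f(e^{it})=\int_{[0,1]}\frac{2u\tau^2}{1+u^2\tau^2}\,d\nu(s). \]
For $\tau\leq1$ the integrand is odd and non-decreasing in $u\in[-1,1]$, and at $u=1$ it equals $1-\cos t$. Therefore $|A'(t)|\leq v(1-\cos t)$, and it remains to integrate.
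\end{proof}

For $0<t<2\pi$, define
\[ F(t)=\frac12\Big(1-\frac{t}{2\pi}\Big)\quad\text{and}\quad W(t)=F(t)\cot\frac t2+\frac1{2\pi}. \]

\begin{lemma}\label{minorant}
For every real $x$,
\[ \mathbf 1_{\{x>0\}}\geq\frac12+\frac1\pi\int_0^{2\pi}\big(W(t)\sin tx-F(t)\cos tx\big)\,dt. \]
\end{lemma}
\begin{proof}
This is Beurling's minorant, which also underlies Prawitz's smoothing inequality \cite{Prawitz}. Let $H(x)=\frac2\pi\int_0^{2\pi}W(t)\sin tx\,dt$. By Vaaler \cite[Lemma 5 and Theorem 6]{Vaaler},
\[ |\operatorname{sgn}x-H(x)|\leq\Big(\frac{\sin\pi x}{\pi x}\Big)^2=\frac2\pi\int_0^{2\pi}F(t)\cos tx\,dt. \]
This settles the case $x\neq0$. At $x=0$ both sides of the asserted inequality vanish.
\end{proof}

The last lemma gathers some elementary estimates on $F$ and $W$.

\begin{lemma}\label{calculus}
Let $\kappa=\sqrt{F^2+W^2}-F$ and $R(t)=\frac1t-\frac{17t}{60}$.
\begin{enumerate}
\item[(a)] For $0<t\leq\frac\pi2$, we have $R(t)>0$ and $R(t)(t-\sin t)\leq\frac16\sin^2t$.
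\item[(b)] For $0<t\leq\frac\pi2$, we have $\dfrac{(W(t)-R(t))^2}{2F(t)}+\kappa(2\pi-t)\leq\dfrac{1-\cos t}{6}$.
\item[(c)] The sum $\kappa(t)+\kappa(2\pi-t)$ is at most $\frac13$ on $[\frac\pi2,\frac{2\pi}3]$, and at most $\frac15$ on $[\frac{2\pi}3,\pi]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Positivity holds because $\pi^2/4<60/17$. The Taylor bounds for the sine give
\begin{align*}
6R(t)(t-\sin t)&\leq t^2\Big(1-\frac{17t^2}{60}\Big)\Big(1-\frac{t^2}{20}+\frac{t^4}{840}\Big)\\
&\leq t^2\Big(1-\frac{t^2}3+\frac{t^4}{36}\Big)=\Big(t-\frac{t^3}6\Big)^2\leq\sin^2t .
\end{align*}

(b) Let $L(s)=\frac1s-\cot s=\sum_{k\geq1}\frac{2s}{k^2\pi^2-s^2}$. On $(0,\pi)$ the ratio $L(s)/s$ increases, starting from $\frac13$. Direct substitution shows that
\begin{equation}\label{WL}
W(t)=\frac1t-F(t)\,L\Big(\frac t2\Big)=F(t)\,L\Big(\pi-\frac t2\Big).
\end{equation}
Let $0<t\leq\frac\pi2$. Then $\frac38\leq F(t)\leq\frac12$ and, since $L(\frac\pi4)=\frac4\pi-1$, also $\frac t6\leq L(\frac t2)\leq0.174\,t$. Hence
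\[ 0\leq W(t)-R(t)\leq\frac{17t}{60}-\frac t{16}=\frac{53t}{240}, \]
so the first term in (b) is at most $0.0651\,t^2$. By (\ref{WL}) and $F(2\pi-t)\leq\frac18$,
\[ \kappa(2\pi-t)\leq\tfrac12F(2\pi-t)\,L(t/2)^2\leq0.0019\,t^2. \]
On the other hand, $\frac16(1-\cos t)\geq\frac{2}{3\pi^2}t^2>0.0675\,t^2$ in this range.

(c) By (\ref{WL}), $\kappa(t)=F(t)\big(\sqrt{1+L(\pi-t/2)^2}-1\big)$, which is decreasing on $(0,2\pi)$. Now use the values $\kappa(\frac\pi2)<0.278$, $\kappa(\frac{2\pi}3)<0.152$ and $\kappa(\pi)<0.047$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exceed}]
Let $U=F\re\varphi-W\im\varphi$. Taking expectations in Lemma \ref{minorant} with $x=S-\mu$ gives
\[ \frac12-\PP[S>\mu]\leq\frac1\pi\int_0^{2\pi}U(t)\,dt. \]
On $(\frac\pi2,2\pi)$, the Cauchy--Schwarz inequality and (\ref{pointwise}) give $U\leq(F+\kappa)\varphi_\infty$. On $(0,\frac\pi2]$ we use, in addition, Lemma \ref{phase} and Lemma \ref{calculus}(a):
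\begin{align*}
U&=|\varphi|\,\big(F\cos A-(W-R)\sin A-R\sin A\big)\\
&\leq\varphi_\infty\Big(\sqrt{F^2+(W-R)^2}+R\,|A|\Big)
\leq\varphi_\infty\Big(F+\frac{(W-R)^2}{2F}+\frac{v\sin^2t}{6}\Big).
\end{align*}
Since $\varphi_\infty'(t)=-v\sin t\;\varphi_\infty(t)$, integration by parts yields
\[ \int_0^{\pi/2}v\sin^2t\;\varphi_\infty(t)\,dt=\int_0^{\pi/2}\cos t\;\varphi_\infty(t)\,dt-e^{-v}. \]
We now reflect $[\pi,2\pi]$ onto $[0,\pi]$, using $\varphi_\infty(2\pi-t)=\varphi_\infty(t)$ and $F(t)+F(2\pi-t)=\frac12$. This gives
\begin{align*}
\int_0^{2\pi}U\,dt\leq{}&\frac12\int_0^\pi\varphi_\infty\,dt
+\int_0^{\pi/2}\Big[\frac{\cos t}6+\frac{(W-R)^2}{2F}+\kappa(2\pi-t)\Big]\varphi_\infty\,dt\\
&+\int_{\pi/2}^{\pi}\big[\kappa(t)+\kappa(2\pi-t)\big]\varphi_\infty\,dt-\frac{e^{-v}}6 .
\end{align*}
The first bracket is at most $\frac16$, by Lemma \ref{calculus}(b). On $[\frac\pi2,\pi]$ we have $\varphi_\infty\leq e^{-v}$, so by Lemma \ref{calculus}(c) the last integral is at most
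\[ \frac16\int_{\pi/2}^\pi\varphi_\infty\,dt+\Big(\frac\pi{36}+\frac\pi{90}\Big)e^{-v}. \]
As $\frac\pi{36}+\frac\pi{90}<\frac16$, we conclude that
\[ \frac12-\PP[S>\mu]\leq\frac{2}{3\pi}\int_0^\pi e^{-v(1-\cos t)}\,dt=\frac23\,e^{-v}I_0(v). \]

To see that $\frac23$ is optimal, let $P_k$ be a Poisson variable with integer mean $k$. Ramanujan's classical expansion (see \cite{Choi}) gives
\[ \PP[P_k>k]=\frac12-\Big(\frac23+o(1)\Big)\PP[P_k=k]\quad\text{as } k\to\infty. \]
Both $\PP[P_k=k]$ and $e^{-k}I_0(k)$ are asymptotic to $(2\pi k)^{-1/2}$. Thus any smaller constant fails for $\mathrm{Bin}(n,k/n)$ when first $k$ and then $n$ are taken large.
\end{proof}

\section{Concluding remarks}\label{four}

Corollary \ref{skellam} extends to vector weights. Let $(B_1,\ldots,B_n)$ be strongly Rayleigh, and let $a_0=0,a_1,\ldots,a_n$ be points of a Euclidean space at mutual distances $h_{jk}\leq1$. If $S=\sum_ia_iB_i$ has mean $\mu$ and $v=\E\|S-\mu\|^2>0$, then
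\[ \E\|S-\mu\|\geq m(v). \]
To prove this, define $\lambda_{jk}$ as before and let $\Psi(y)=e^{-vy^2/2}$. Fix a vector $g$, and put $\gamma_{jk}=\langle g,a_j-a_k\rangle/h_{jk}$ for the pairs with $h_{jk}>0$. Lemma \ref{modulus} and Jensen's inequality give
\[ \big|\E e^{it\langle g,S\rangle}\big|\leq\sum\lambda_{jk}\,\Psi\big(y_{h_{jk}}(\gamma_{jk}t)\big). \]
Insert this into (\ref{power}) with $q=1$, rescale $t$ in each term, and apply Lemma \ref{spacing} as in (\ref{fubini}). We obtain $\E|\langle g,S-\mu\rangle|\geq m(v)\sum\lambda_{jk}|\gamma_{jk}|$. Averaging over a standard Gaussian vector $g$, for which each $\gamma_{jk}$ is standard normal, finishes the proof.

The strong Rayleigh property cannot be weakened to negative association in Corollary \ref{skellam}. Give each $x\in\{0,1\}^{2N}$ a probability proportional to $2^{-|x_1+\cdots+x_{2N}-N|}$. This law is exchangeable and the sum $S$ of its coordinates is ultra-log-concave, so it is negatively associated \cite[Theorem 2.7]{Pemantle}. By dominated convergence, $S-N$ tends, together with its moments, to the law with masses $\frac13\,2^{-|k|}$, $k\in\mathbb{Z}$. The limit has variance $4$ and mean absolute deviation $\frac43$, whereas $m(4)>\sqrt2$.

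Two questions are left open. For an odd number $n$ of summands, Theorem \ref{main} applies with $d=n+1$, but we have not determined the exact minimum of the mean absolute deviation at a given variance. Also, the constant in Theorem \ref{exceed} is optimal only because of the behaviour as $v\to\infty$, and the bound is vacuous for $v\leq0.3$. We do not know the exact infimum of $\PP[S>\mu]$ over strongly Rayleigh sums of a given variance.

\end{document}
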